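# Settling and Oscillation of the Bayesian Scoring Criterion in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong consistency ensures that the Bayesian scoring criterion eventually selects only optimal networks. We ask whether it also stops changing its selection. For discrete networks and positive distributions we show that it does, up to Markov equivalence, if and only if the optimal equivalence class is unique. If several optimal classes include the generating distribution, then each has posterior probability near one on a set of sample sizes of upper density one, and the expected number of changes of selection is asymptotic to an explicit multiple of $\sqrt n$. The cause is geometric: inequivalent discrete networks never have the same tangent space at a positive distribution.

**Keywords:** Bayesian networks, scoring criterion, strong consistency, law of the iterated logarithm, tangent space

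## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG), whose missing arcs stand for conditional independences. In Bayesian structure learning, each candidate DAG is scored by its marginal likelihood, and the one with the largest posterior probability is selected.

This procedure is consistent (Haughton, 1988; Chickering, 2002). Slobodianik, Zaporozhets and Madras (2009) proved that for binary variables it is *strongly* consistent. If the selection is repeated after each observation from a distribution $P$, then almost surely all but finitely many selections are parameter optimal maps of $P$, that is, DAGs of least dimension among those which include $P$. They do not assume that $P$ is faithful to any DAG.

Without faithfulness, there may be several inequivalent parameter optimal maps. This happens already for the Ising model on a square. Consistency does not compare two such maps, and so it leaves a question open: *once the criterion has stopped making mistakes, does it stop changing its mind?*

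Regularity of the models does not decide this. The terms of order $n$ and $\log n$ cancel from the logarithm of the Bayes factor. If the two models are tangent at $P$, the next term cancels too, and the posterior converges to a fixed division of belief between them. Inequivalent Gaussian networks can be tangent (Evans, 2020). We prove that discrete networks cannot, at any positive distribution. From this we determine when the posterior converges, which values it approaches when it does not, and how often the selection changes.

The closest geometric result is Theorem 4.5 of Evans (2020), which excludes tangency of binary ancestral graph models at total independence. Evans notes that this extends to almost every point of an algebraic family containing such a distribution, and that excluding tangency everywhere is typically hard. For DAGs we exclude it at every positive distribution, with a bound on the angle that does not involve the number of nodes.

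On the statistical side, Berk (1966) showed that a posterior can oscillate between equally wrong models. Vuong (1989) and Yang and Zhu (2018) describe the limits in distribution that are possible for tied models. Iterated logarithm thresholds for nested models go back to Hannan and Quinn (1979). Recent almost sure results concern concentration on an identifiable Gaussian DAG (Lungu et al., 2025), or on the set of parameters of least local complexity in an analytic model (Jin, 2026). Uniqueness of the sparsest DAG was studied as an identifiability condition by Raskutti and Uhler (2018). Kelly and Mayo-Wilson (2010) force any prescribed finite number of reversals of a causal conclusion by choosing the distribution suitably. Here one fixed distribution produces infinitely many changes.

Section 2 sets up notation and an example, Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

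## 2. Background

Let $V=\{1,\dots,N\}$ and $X=(\xi_1,\dots,\xi_N)$, where $\xi_i$ takes values in $\{1,\dots,r_i\}$ and $r_i\ge2$. **Throughout, the distribution $P$ of $X$ gives positive probability to every outcome.** The data $D_n=(X_1,\dots,X_n)$ are the first $n$ terms of an i.i.d. sequence from $P$.

For a DAG $m$ on $V$, let $\mathrm{Pa}(i)$ be the set of parents of $i$, and let $\mathrm{Fa}(i)=\mathrm{Pa}(i)\cup\{i\}$. Number the states of $\xi_{\mathrm{Pa}(i)}$ by $j=1,\dots,q_i$. Put

$$\theta_{ijk}=P(\xi_i=k\mid\xi_{\mathrm{Pa}(i)}=j),\qquad k_m=\sum_i q_i(r_i-1),\qquad Q_m(x)=\prod_iP(x_i\mid x_{\mathrm{Pa}(i)}).$$

The number $k_m$ is the *dimension* of $m$. We say that $m$ *includes* $P$ if $Q_m=P$.

Let $N_{ijk}$ count the observations with $\xi_i=k$ and $\xi_{\mathrm{Pa}(i)}=j$. We use independent Dirichlet priors with arbitrary parameters $\alpha_{ijk}>0$, which may depend on $m$. Writing $N_{ij}$ and $\alpha_{ij}$ for sums over $k$, the Bayesian scoring criterion is (Cooper and Herskovits, 1992)

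$$\mathtt{score}(D_n|m)=\prod_{i,j}\frac{\Gamma(\alpha_{ij})}{\Gamma(N_{ij}+\alpha_{ij})}\prod_k\frac{\Gamma(N_{ijk}+\alpha_{ijk})}{\Gamma(\alpha_{ijk})}.\tag{1}$$

Two DAGs are *equivalent* if they entail the same conditional independences. For $A\subseteq V$ define

$$u_m(A)=\#\{i:\mathrm{Fa}(i)=A\}-\#\{i:\mathrm{Pa}(i)=A\}.$$

Up to sign and a term independent of $m$, this is the standard imset of $m$. We use the following result of Studený (2005, Corollary 7.1).

**Theorem 1** *Two DAGs $m_1,m_2$ are equivalent if and only if $u_{m_1}=u_{m_2}$.*

Since $Q_m(x)=\prod_AP(x_A)^{u_m(A)}$ and $k_m=\sum_Au_m(A)\prod_{i\in A}r_i$, both depend only on the equivalence class of $m$.

Let $M$ be a set of candidate DAGs with prior probabilities $p(m)>0$. The main case is the set of all DAGs on $V$. A *class* is an equivalence class within $M$, and $\pi_n(\mathcal C)$ denotes the posterior probability of the class $\mathcal C$. The selected DAG $\hat m_n$ maximizes $p(m)\,\mathtt{score}(D_n|m)$, with ties broken by a fixed order. The number of changes of selection is

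$$R_n=\#\{0\le t<n:\ \hat m_t\text{ and }\hat m_{t+1}\text{ are not equivalent}\}.$$

**Definition 2** *A DAG $m\in M$ is **optimal** if it maximizes $E\log Q_m(X)$ over $M$ and has least dimension among the members of $M$ with the same $Q_m$. We denote the optimal classes by $\mathcal C_1,\dots,\mathcal C_\rho$.*

If some member of $M$ includes $P$, the optimal DAGs are exactly the parameter optimal maps of $P$ in $M$.

As an example, label the states of four binary variables by $\pm1$, fix $J>0$, and let

$$P(x)\propto\exp\{J(x_1x_2+x_2x_3+x_3x_4+x_4x_1)\}.\tag{2}$$

A positive log-supermodular distribution has no conditional independences beyond the separations in its undirected independence graph (Fallat et al., 2017). Here that graph is the square. Suppose that a DAG includes $P$ and has nonadjacent nodes $i,j$, with $j$ later in a topological order. Then $\xi_i\perp\!\!\!\perp\xi_j\mid\xi_{\mathrm{Pa}(j)}$. Hence $\{i,j\}$ is a diagonal, $\mathrm{Pa}(j)$ is the other diagonal, and $j$ comes last. So a DAG that includes $P$ is either complete, of dimension 15, or a square with one chord and no v-structure, of dimension 11. Among all DAGs there are therefore two optimal classes, one for each chord.

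## 3. Results

Give the real functions of $X$ the inner product $\langle f,g\rangle=E[f(X)g(X)]$, and let $H$ be the subspace of functions with mean zero. Let $E_A$ be the orthogonal projection $f\mapsto E[f(X)\mid\xi_A]$. To each DAG we attach the self-adjoint operator

$$\Pi_m=\sum_i\big(E_{\mathrm{Fa}(i)}-E_{\mathrm{Pa}(i)}\big)=\sum_Au_m(A)E_A.$$

It annihilates constants, has trace $k_m$, and depends only on the class of $m$. If $m$ includes $P$, the range of the $i$th summand consists of functions with conditional mean zero given all predecessors of $i$. The summands are then mutually orthogonal projections, and $\Pi_m$ is the orthogonal projection onto the tangent space of the model at $P$. This description of the tangent space is standard (see Phung and Shpitser, 2026, Section 3).

**Theorem 3** *Let $m_1,m_2$ be inequivalent DAGs in which every node has at most $d$ parents, and let $\delta=\min_{i,x}P(x_i\mid x_{V\setminus\{i\}})$. Then, in operator norm,*

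$$\|\Pi_{m_1}-\Pi_{m_2}\|\ \ge\ (2\delta)^{(d+1)/2}.$$

*In particular, the tangent space of a discrete Bayesian network model at any one of its positive distributions determines its equivalence class.*

This allows us to list all almost sure behaviours of a Bayes factor. The first two cases below are classical consequences of the limit theorems for i.i.d. sums, included to make the list complete.

**Theorem 4** *For any DAGs $m_1,m_2$, let $\Lambda_n=\log\frac{\mathtt{score}(D_n|m_1)}{\mathtt{score}(D_n|m_2)}$. Let $C$ and $\sigma$ be the mean and standard deviation of $\log(Q_{m_1}(X)/Q_{m_2}(X))$. Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $\Pi_{m_1}-\Pi_{m_2}$. Almost surely:*

1. *If $C\ne0$, then $\Lambda_n/n\to C$.*
2. *If $C=0$ and $Q_{m_1}\ne Q_{m_2}$, then $\sigma>0$, and $\Lambda_n/\sqrt{2n\log\log n}$ has upper limit $\sigma$ and lower limit $-\sigma$.*
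3. *If $Q_{m_1}=Q_{m_2}$ and the DAGs are inequivalent, then*
$$\frac{\Lambda_n-\frac12(k_{m_2}-k_{m_1})\log n}{\log\log n}$$
*has upper limit $\lambda_+$ and lower limit $\lambda_-$. If also $k_{m_1}=k_{m_2}$, then $\lambda_-<0<\lambda_+$.*
4. *If the DAGs are equivalent, then $\Lambda_n$ converges to a finite constant.*

*In particular, $\Lambda_n$ is bounded if and only if $m_1$ and $m_2$ are equivalent.*

Suppose that both DAGs include $P$. If $k_{m_1}>k_{m_2}$, the first tangent space contains a nonzero vector orthogonal to the second, so $\lambda_+=1$. Thus the $O(\log\log n)$ remainder of Slobodianik et al. (2009, Theorem 5) is sharp for every such pair. If $k_{m_1}=k_{m_2}$, then $\lambda_+=-\lambda_-$ is the sine of the largest principal angle between the tangent spaces. Indeed, the nonzero eigenvalues of a difference of orthogonal projections of equal rank are plus and minus the sines of the nonzero principal angles (Halmos, 1969).

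We can now answer the question of the Introduction.

**Theorem 5** *For every candidate set $M$, almost surely:*

1. *If $\rho=1$, then $\pi_n(\mathcal C_1)\to1$ and $R_n$ is bounded.*
2. *If $\rho\ge2$, then the posterior over classes has no limit and $R_n\to\infty$.*
3. *If some member of $M$ includes $P$, then for every optimal class $\mathcal C_a$ and every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\frac1n\,\#\{t\le n:\pi_t(\mathcal C_a)>1-\varepsilon\}=1.$$

The proof of part 3 also identifies all limit points of the posterior; see (7).

To count the changes we need the constants

$$B_m=\sum_{i,j}\left[\frac{r_i-1}2\log\frac{2\pi}{P(\xi_{\mathrm{Pa}(i)}=j)}+\sum_k\Big(\alpha_{ijk}-\frac12\Big)\log\theta_{ijk}+\log\frac{\Gamma(\alpha_{ij})}{\prod_k\Gamma(\alpha_{ijk})}\right].$$

Write $\Pi_a$ for the operator of the class $\mathcal C_a$, and for $z\in H$ set

$$F_a(z)=\max_{m\in\mathcal C_a}\{\log p(m)+B_m\}+\tfrac12\langle z,\Pi_az\rangle.$$

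Let $\mathcal T$ be the set of $z\in H$ at which $\max_aF_a(z)$ is attained more than once. It lies in a finite union of quadrics. Let $dS$ be its surface measure, let $\nu_z\in H$ be its unit normal at $z$ (defined almost everywhere), and let $\varphi$ be the standard Gaussian density on $H$.

**Theorem 6** *If some member of $M$ includes $P$, then*

$$\lim_{n\to\infty}\frac{E R_n}{\sqrt n}=\kappa,\qquad\text{where}\quad\kappa=2\int_{\mathcal T}\Big(\sum_xP(x)\,|\nu_z(x)|\Big)\varphi(z)\,dS(z)<\infty.$$

*Moreover, $\kappa>0$ if and only if $\rho\ge2$.*

The order $\sqrt n$ is familiar from sign changes and leader changes of random walks (for example, Devroye et al., 2013), and the constant has the form of a Rice crossing formula. Here the boundaries are curved, and the error in approximating them is as large as one step of the walk. The proof overcomes this by counting crossings along lattice lines.

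One may try to stop the oscillation by demanding strong evidence before a change. The *threshold rule with exponent $\gamma>0$* keeps its current DAG unless the posterior probability of $\hat m_n$ is more than $(\log n)^\gamma$ times as large, in which case it moves to $\hat m_n$.

**Corollary 7** *Suppose that some member of $M$ includes $P$, and let $\lambda_{ab}=\|\Pi_a-\Pi_b\|\le1$. If $\gamma>\max_{a,b}\lambda_{ab}$, the threshold rule almost surely comes to rest at an optimal DAG. If $\gamma<\min_a\max_b\lambda_{ab}$, it almost surely never comes to rest. Thus every $\gamma>1$ succeeds for all positive $P$, while every $\gamma<1$ fails for (2) when $M$ is the set of all DAGs.*

Finally, the hypothesis in part 3 of Theorem 5 cannot be removed. Under misspecification, a DAG can beat each rival infinitely often and yet eventually never beat them all at once.

**Proposition 8** *There are a positive $P$, a candidate set $M$ with flat priors, and an optimal $m^*\in M$ with the following almost sure behaviour. The Bayes factor of $m^*$ against every other member of $M$ has upper limit $+\infty$, but $m^*$ is selected only finitely often.*

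## 4. Conclusion

Strong consistency does not imply that the selected structure converges. For positive discrete distributions, convergence holds exactly when the optimal class is unique, and no choice of Dirichlet parameters or positive graph prior changes this. In example (2), the posterior probability that nodes 1 and 3 are adjacent returns arbitrarily close to both 0 and 1 forever. A long period of near certainty about a structure is therefore compatible with the existence of a rival that is exactly as good.

Positivity is needed. If $\xi_2=\xi_1$ and $\xi_3$ is a noisy copy of both, the inequivalent DAGs $2\leftarrow1\to3$ and $1\leftarrow2\to3$ always have equal scores under flat priors. Our limit theorems also keep the number of nodes fixed. We have not determined the limiting distribution of $R_n/\sqrt n$, or whether Theorem 3 extends to ancestral graph models.

## Appendix A.

We first prove Theorem 3. Lemma 9 then gives an expansion of the score, from which Theorems 4 and 5 follow. Lemmas 10 and 11 prepare the proof of Theorem 6. The proofs of Corollary 7 and Proposition 8 come last.

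**Proof of Theorem 3** By Theorem 1, the integer-valued function $u=u_{m_1}-u_{m_2}$ is not identically zero. Choose $A$ maximal under inclusion with $u(A)\ne0$. Then $|A|\le d+1$. Define

$$\chi(x_A)=\prod_{i\in A}\big(\mathbf 1\{x_i=1\}-\mathbf 1\{x_i=2\}\big),\qquad g(x)=\frac{\chi(x_A)}{P(x_A\mid x_{V\setminus A})}.$$

The product $P(x)g(x)=\chi(x_A)P(x_{V\setminus A})$ sums to zero over $x_i$ for each $i\in A$. Hence $E_{A'}g=0$ unless $A'\supseteq A$. Summing the same product over $x_{V\setminus A}$ gives $E_Ag=\chi(x_A)/P(x_A)$. By maximality of $A$,

$$(\Pi_{m_1}-\Pi_{m_2})g=u(A)\,E_Ag.$$

The Cauchy–Schwarz inequality gives

$$\|E_Ag\|^2=\sum_{x_A\in\{1,2\}^A}\frac1{P(x_A)}\ge4^{|A|}.$$

The probability of $x_i$ given any set of other variables is an average of numbers that are at least $\delta$. So $P(x_A\mid x_{V\setminus A})\ge\delta^{|A|}$ by the chain rule, and

$$\|g\|^2=\sum_x\frac{\chi(x_A)^2P(x_{V\setminus A})}{P(x_A\mid x_{V\setminus A})}\le(2/\delta)^{|A|}.$$

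Thus the squared operator norm is at least $(2\delta)^{|A|}$. This is at least $(2\delta)^{d+1}$, because $\delta\le1/2$. ■

For a data set of size $n$ with empirical distribution $\hat P$, put

$$Z=\sqrt n\,\big(\hat P/P-1\big)\in H.$$

We write $Z_n$ when the data set is $D_n$. For $f\in H$ we have $\langle Z_n,f\rangle=n^{-1/2}\sum_{t\le n}f(X_t)$. Hence $\sqrt nZ_n$ is a random walk in $H$ with bounded, centred steps and identity covariance. The multivariate law of the iterated logarithm (Finkelstein, 1971) states that almost surely

$$Z_n/\sqrt{2\log\log n}\ \text{ is bounded, and its set of limit points is the closed unit ball of }H.\tag{3}$$

The next lemma is the usual Laplace expansion, written in terms of $\Pi_m$.

**Lemma 9** *There is $\varepsilon_0>0$ such that, uniformly over data sets $D$ of size $n$ with $\|Z\|\le\varepsilon_0\sqrt n$,*

$$\log\mathtt{score}(D|m)=n\sum_x\hat P(x)\log Q_m(x)-\frac{k_m}2\log n+B_m+\frac12\langle Z,\Pi_mZ\rangle+O\Big(\frac{1+\|Z\|^3}{\sqrt n}\Big).\tag{4}$$

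*Adding one observation $x$ to $D$ changes $\log\mathtt{score}(D|m)$ by*

$$\log Q_m(x)+\frac{(\Pi_mZ)(x)}{\sqrt n}+O\Big(\frac{1+\|Z\|^2}n\Big).\tag{5}$$

**Proof** Choose $\varepsilon_0$ so that $|\hat P/P-1|\le1/2$. All counts are then of order $n$. Applying $\Gamma(y+\alpha)=\sqrt{2\pi}\,y^{y+\alpha-1/2}e^{-y}(1+O(1/y))$ to (1) gives

$$\log\mathtt{score}(D|m)=\sum_{i,j,k}N_{ijk}\log\frac{N_{ijk}}{N_{ij}}-\frac{k_m}2\log n+\hat B_m+O(1/n).$$

Here $\hat B_m$ is $B_m$ computed from $\hat P$, so $\hat B_m=B_m+O(\|Z\|/\sqrt n)$. The first term equals $n\sum_Au_m(A)\sum_{x_A}\hat P(x_A)\log\hat P(x_A)$.

Write $\hat P(x_A)=P(x_A)(1+h(x_A))$, where $h=E_AZ/\sqrt n$ has mean zero. Since $(1+h)\log(1+h)=h+h^2/2+O(|h|^3)$,

$$n\sum_{x_A}\hat P(x_A)\log\hat P(x_A)=n\sum_{x_A}\hat P(x_A)\log P(x_A)+\tfrac12\langle Z,E_AZ\rangle+O(\|Z\|^3/\sqrt n).$$

Summing with weights $u_m(A)$ proves (4).

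By (1), adding $x$ multiplies the score by

$$\prod_{i=1}^N\frac{N_{ijk}+\alpha_{ijk}}{N_{ij}+\alpha_{ij}},\qquad j=x_{\mathrm{Pa}(i)},\quad k=x_i.\tag{6}$$

The logarithm of (6) is $\sum_Au_m(A)\log\hat P(x_A)+O(1/n)$. Now $\log(1+h)=h+O(h^2)$ gives (5). ■

By (3), expansion (4) applies to $D_n$ for all large $n$ and its remainder tends to zero, almost surely.

**Proof of Theorem 4** By (3) and (4), $\Lambda_n$ differs from $\sum_{t\le n}\log(Q_{m_1}(X_t)/Q_{m_2}(X_t))$ by $O(\log n)$. Parts 1 and 2 follow from the strong law and the law of the iterated logarithm. In part 2, $\sigma=0$ would force $Q_{m_1}=Q_{m_2}$, since $C=0$ and $P$ is positive.

If $Q_{m_1}=Q_{m_2}$, put $\Delta=\Pi_{m_1}-\Pi_{m_2}$. Then

$$\Lambda_n=\tfrac12(k_{m_2}-k_{m_1})\log n+B_{m_1}-B_{m_2}+\tfrac12\langle Z_n,\Delta Z_n\rangle+o(1).$$

Part 4 is immediate. As $\Delta$ annihilates constants, the extreme values of $\langle v,\Delta v\rangle$ on the unit ball of $H$ are $\lambda_\pm$, and (3) gives the limits in part 3. If the DAGs are inequivalent and have equal dimension, then $\Delta$ has trace zero, and $\Delta\neq0$ by Theorem 3. It therefore has eigenvalues of both signs. ■

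**Proof of Theorem 5** If $m$ is not optimal, then by part 1 or 3 of Theorem 4 some member of $M$ has a Bayes factor against $m$ that tends to infinity. So the posterior probability of $m$ tends to zero. This proves part 1.

Two inequivalent optimal DAGs fall under part 2 of Theorem 4, or under part 3 with equal dimensions. In both cases $\Lambda_n$ is unbounded above and below. Within a class, posterior ratios are bounded by part 4. Hence, if $\rho\ge2$, every class satisfies $\liminf\pi_n(\mathcal C)=0$. As there are finitely many classes, the posterior cannot converge. The selected class always has posterior probability at least $1/|M|$, so no class is selected from some time onward. This proves part 2.

For part 3, all optimal DAGs have $Q_m=P$ and the same dimension. By (4),

$$\pi_n(\mathcal C_a)-\Phi_a(Z_n)\to0,\qquad\Phi_a(z)=\frac{W_a\exp(\|\Pi_az\|^2/2)}{\sum_bW_b\exp(\|\Pi_bz\|^2/2)},\qquad W_a=\sum_{m\in\mathcal C_a}p(m)e^{B_m}.\tag{7}$$

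We use the following consequence of the Hewitt–Savage law. If events $G_n$ have $\liminf Pr(G_n)>0$, and each finite permutation of the data affects only finitely many of them, then almost surely infinitely many occur. With the central limit theorem, this shows that $Z_n$ visits every open ball infinitely often. Thus the limit points of $(\pi_n(\mathcal C_a))_a$ form exactly the closure of $\Phi(H)$.

The ranges of the projections $\Pi_b$ have equal dimension, and they are distinct by Theorem 3. A real vector space is not a finite union of proper subspaces. So some $v$ in the range of $\Pi_a$ lies in no other range, and $\|\Pi_av\|=\|v\|>\|\Pi_bv\|$ for all $b\ne a$. By continuity and homogeneity, there is an open ball $U$ around a large multiple of $v$ such that $\Phi_a(\ell z)>1-\varepsilon/2$ for all $z\in U$ and $\ell\ge1$.

Fix $\eta\in(0,1)$. Let $G_n$ be the event that $\sqrt{t/n}\,Z_t\in U$ for all integers $t\in[\eta n,n]$. Brownian motion in $H$ stays in $U$ throughout $[\eta,1]$ with positive probability, so $\liminf Pr(G_n)>0$ by Donsker's theorem. Hence infinitely many $G_n$ occur. On $G_n$ we have $\Phi_a(Z_t)>1-\varepsilon/2$ for all $t\in[\eta n,n]$. By (7), the upper density in part 3 is at least $1-\eta$. Let $\eta\to0$. ■

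We turn to the number of changes. The scores depend on the data only through the counts of the outcomes.

**Lemma 10** *Fix an outcome $x$ and the counts of all other outcomes. As the count $t$ of $x$ runs through $0,1,2,\dots$, the selected DAG changes at most $K=(2N+1)|M|^2$ times.*

**Proof** Every numerator and denominator in (6) is $t$ plus a positive constant. For two DAGs, the increment of their log posterior ratio therefore has the sign of a polynomial in $t$ of degree at most $2N$. So the sequence of ratios consists of at most $2N+1$ monotone stretches. On each stretch, the preference between the two DAGs changes at most once. Every change of selection reverses the preference within some pair. ■

**Lemma 11** *Suppose that some member of $M$ includes $P$, and let $e\in H$ be a unit vector. For almost every $z'\in H$ orthogonal to $e$:*

1. *for $a\ne b$, every real zero of $\tau\mapsto(F_a-F_b)(z'+\tau e)$ is simple;*
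2. *no three of the functions $F_a$ agree at any point $z'+\tau e$.*

**Proof** The operator $\Delta=\Pi_a-\Pi_b$ is nonzero with trace zero, hence indefinite. Put $F=F_a-F_b$ and $\beta=\langle e,\Delta e\rangle$. Then

$$F(z'+\tau e)=\tfrac12\beta\tau^2+\langle z',\Delta e\rangle\tau+F(z').$$

The discriminant is a polynomial in $z'$. If it is not identically zero, part 1 follows. If it is identically zero and $\beta\ne0$, then $F$ is a multiple of the square of a linear form, which contradicts indefiniteness. If it is identically zero and $\beta=0$, then $F$ is constant on each line, and the constant is nonzero for almost every $z'$. This proves part 1.

For part 2, it suffices to show that $F_a-F_b$ and $F_a-F_c$ are coprime polynomials when $a,b,c$ are distinct. Their common real zeros then have codimension at least two, and so project along $e$ to a null set.

The two polynomials are not proportional. Otherwise $\Pi_a,\Pi_b,\Pi_c$ would be three distinct collinear points on a sphere, since projections of equal rank have equal Hilbert–Schmidt norm.

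It remains to exclude a common factor of degree one. Suppose that $F_a-F_b$ has such a factor, with linear part $\langle\nu,z\rangle$. Then $\langle\nu,z\rangle$ divides $\langle z,\Delta z\rangle$, so the indefinite operator $\Delta$ has rank two. We have

$$\Delta^2\Pi_a=\Pi_a-\Pi_a\Pi_b\Pi_a=\Pi_a\Delta^2,$$

and similarly for $\Pi_b$. So both projections preserve the range of $\Delta$, which is a plane, and they agree on its orthogonal complement. Their restrictions to the plane are different and have equal rank. They therefore project onto lines, spanned by unit vectors $v_a$ and $v_b$, and

$$\langle z,\Delta z\rangle=\langle z,v_a-v_b\rangle\,\langle z,v_a+v_b\rangle.$$

Hence $\nu$ is parallel to $v_a-v_b$ or to $v_a+v_b$. The reflection $\mathcal R$ in $\nu^\perp$ sends $v_a$ to $\pm v_b$ and fixes the complement of the plane. Thus $\Pi_b=\mathcal R\Pi_a\mathcal R$. If $F_a-F_c$ had the same factor, we would get $\Pi_c=\mathcal R\Pi_a\mathcal R=\Pi_b$, contrary to Theorem 3. ■

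**Proof of Theorem 6** Fix an outcome $x$ and put $\mu=P(x)$. We count the changes that occur when the new observation equals $x$.

*Step 1: decomposition into lines.* Let $Y_s$ be the vector of counts of the first $s$ observations that differ from $x$. It is independent of the sequence of indicators $\mathbf 1\{X_t=x\}$. Let $I_s(t)$ be the indicator that the selected class changes when the count of $x$ rises from $t$ to $t+1$, the other counts being $Y_s$. The probability that exactly $t$ of the first $s+t$ observations equal $x$, and that the next one does too, is

$$w_s(t)=\binom{s+t}t\mu^{t+1}(1-\mu)^s.$$

The contribution of $x$ to $ER_n$ is therefore

$$\sum_{s+t<n}w_s(t)\,EI_s(t).\tag{8}$$

The function $w_s$ is $\mu/(1-\mu)$ times a negative binomial distribution. For $s\ge1$ put $\tau=((1-\mu)t-\mu s)/\sqrt{\mu s}$, and let $\varphi_1$ be the standard normal density on the line. The local limit theorem gives

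$$\sup_t\big|\sqrt s\,w_s(t)-\sqrt\mu\,\varphi_1(\tau)\big|\to0.\tag{9}$$

By (9) and Lemma 10, the random variables $\Psi_s=\sqrt s\sum_{t\ge0}w_s(t)I_s(t)$ are uniformly bounded.

*Step 2: crossings of one line.* Let $e=(\mathbf 1_x-\mu)/\sqrt{\mu(1-\mu)}$, a unit vector in $H$. Its orthogonal complement $e^\perp$ in $H$ consists of the functions that vanish at $x$. Define $Z'_s\in e^\perp$ by

$$\langle Z_s',f\rangle=\sqrt{(1-\mu)/s}\ \sum_{y\ne x}Y_s(y)f(y),\qquad f\in e^\perp.$$

By the central limit theorem, $Z_s'$ converges in distribution to a standard Gaussian vector in $e^\perp$. The data set with counts $(Y_s,t)$ has

$$Z=\sqrt{\frac{s}{(1-\mu)(s+t)}}\ \big(Z_s'+\tau e\big),$$

and the square root tends to 1 uniformly for bounded $\tau$. To find $\lim E\Psi_s$ we may assume, by Skorokhod's representation theorem, that $Z'_s\to z'$ almost surely. We may also assume that $z'$ satisfies Lemma 11. We claim that

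$$\Psi_s\to\sqrt\mu\sum_{\tau:\ z'+\tau e\in\mathcal T}\varphi_1(\tau).\tag{10}$$

The sum has finitely many terms, whose indices we call crossings. Take $L$ so large that all crossings lie in $(-L,L)$. From each $\log(p(m)\,\mathtt{score})$ subtract the first two terms of (4) for an optimal DAG. Uniformly on $|\tau|\le L$, the result tends to $-\infty$ if $m$ is not optimal, and its maximum $F_{a,s}(t)$ over $m\in\mathcal C_a$ equals $F_a(z'+\tau e)+o(1)$. So for large $s$, all changes in this range occur in arbitrarily small neighbourhoods of the crossings.

At a crossing $\tau_0$, Lemma 11 shows that exactly two classes $a,b$ attain the maximum. It also shows that $f=(\Pi_a-\Pi_b)(z'+\tau_0e)$ satisfies $\langle f,e\rangle\ne0$, that is, $f(x)\ne0$. By (5), for large $s$ and $\tau$ near $\tau_0$, the log posterior ratio of any member of $\mathcal C_a$ to any member of $\mathcal C_b$ has nonzero increments with the sign of $f(x)$. The increment of a maximum lies between the smallest and largest increments of its terms. Hence $F_{a,s}-F_{b,s}$ is strictly monotone near $\tau_0$. It also changes sign there, so exactly one change of class occurs. By (9), the contribution of this change to $\Psi_s$ tends to $\sqrt\mu\,\varphi_1(\tau_0)$.

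By (9) and Lemma 10, the range $|\tau|>L$ contributes at most $K\sqrt\mu\,\varphi_1(L)+o(1)$. Letting $L\to\infty$ proves (10).

Bounded convergence and the area formula for the projection of $\mathcal T$ onto $e^\perp$ now give

$$E\Psi_s\to\sqrt\mu\,A_x,\qquad A_x=\int_{\mathcal T}|\langle\nu_z,e\rangle|\,\varphi(z)\,dS(z)<\infty.\tag{11}$$

*Step 3: summation over lines.* The sum $\sum_{t<n-s}w_s(t)$ is $\mu/(1-\mu)$ times the probability that more than $s$ of the first $n$ observations differ from $x$. Fix $\eta>0$. By Hoeffding's inequality, the terms of (8) with $s\ge(1-\mu+\eta)n$ have an exponentially small total. For $s\le(1-\mu-\eta)n$, removing the restriction on $t$ likewise makes an exponentially small difference. The remaining values of $s$ contribute $O(\eta\sqrt n)$, since $\Psi_s$ is bounded. As $\eta$ is arbitrary, (8) equals

$$\sum_{1\le s\le(1-\mu)n}\frac{E\Psi_s}{\sqrt s}+o(\sqrt n)=2\sqrt{\mu(1-\mu)n}\;A_x+o(\sqrt n),$$

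by (11). Since $\sqrt{\mu(1-\mu)}\,\langle\nu_z,e\rangle=P(x)\nu_z(x)$, summing over $x$ gives the formula for $\kappa$.

If $\rho=1$, then $\mathcal T$ is empty. If $\rho\ge2$, the vectors $v$ in the proof of Theorem 5 show that each $F_a$ is the strict maximum on some open ball. Every segment joining such balls for two different classes meets $\mathcal T$. So some orthogonal projection of $\mathcal T$ onto a hyperplane has nonempty interior. Thus $\mathcal T$ has positive surface measure, and $\kappa>0$. ■

**Proof of Corollary 7** By Theorem 4, the posterior ratio of an optimal DAG to a non-optimal one eventually exceeds every power of $\log n$. So from some time onward, both $\hat m_n$ and the DAG held by the rule are optimal. For $m\in\mathcal C_a$ and $m'\in\mathcal C_b$, the log posterior ratio of $m'$ to $m$, divided by $\log\log n$, has upper limit $\lambda_{ab}$. If $\gamma$ exceeds every $\lambda_{ab}$, the rule therefore stops moving. If $\gamma<\max_b\lambda_{ab}$, it cannot rest in $\mathcal C_a$.

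It remains to show that $\lambda_{12}=1$ for (2). The two projections are

$$\Pi_1=E_{\{1,2,3\}}+E_{\{1,3,4\}}-E_{\{1,3\}}-E_\emptyset,\qquad\Pi_2=E_{\{1,2,4\}}+E_{\{2,3,4\}}-E_{\{2,4\}}-E_\emptyset.$$

Let $f=\xi_2\xi_4(\xi_1-\xi_3)$. Given unequal values of $\xi_1$ and $\xi_3$, the variables $\xi_2$ and $\xi_4$ are independent fair signs. Hence $\Pi_1f=0$ and $Ef=0$. Also, $f$ is the sum of a function of $\xi_{\{1,2,4\}}$ and a function of $\xi_{\{2,3,4\}}$. Since $\xi_1\perp\!\!\!\perp\xi_3\mid\xi_{\{2,4\}}$, this gives $\Pi_2f=f$. ■

**Proof of Proposition 8** We use 26 variables with values $\pm1$: one called $\xi_0$, and $\xi_{jl}$ for $j\in\mathbb Z_5$ and $1\le l\le5$. Let $(\zeta_j)$ be uniform on the ten sign vectors on the 5-cycle in which exactly one adjacent pair agrees. Then $E\zeta_j\zeta_{j+1}=-3/5$. Under $P_0$, let $\xi_{jl}=\zeta_j$ for all $l$, and let $\xi_0$ be an independent fair sign. We call nodes with the same $j$ *copies*. Let $P$ be the mixture of $P_0$ and the uniform distribution with weights $1-\varepsilon$ and $\varepsilon$, where $\varepsilon>0$ is small.

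Let $M$ consist of the *stars*, with five arcs out of node 0, and the *colliders*, with two arcs into node 0 and two arcs out of it. There are no other arcs. Take $p(m)$ constant and all $\alpha_{ijk}=1$. Every member of $M$ has dimension 31 and uniform $Q_m$, so all are optimal. Let $m^*$ be the star with children $j1$, $j\in\mathbb Z_5$. No other member has its skeleton, so the claim about Bayes factors follows from Theorem 4.

For $z\in H$, put $y_v=\langle z,\xi_0\xi_v\rangle$ for $v\neq0$, and let

$$g_m=\langle z,\Pi_mz\rangle-\sum_{v\in V}\langle z,\xi_v\rangle^2.$$

Each child $v$ of node 0 contributes $y_v^2$ to $g_m$. A pair of parents $v,w$ contributes at least $(y_v\pm y_w)^2/E(\xi_v\pm\xi_w)^2$, for either sign. This is because $\xi_0(\xi_v\pm\xi_w)$ lies in the range of $E_{\{0,v,w\}}-E_{\{v,w\}}$ and is orthogonal to $\xi_0$.

We claim that, for small $\varepsilon$, $\max_mg_m\ge1.01\,g_{m^*}$ for all $z$. Otherwise we may scale $z$ so that $g_{m^*}=\sum_jy_{j1}^2=5$ and all $g_m\le5.05$. A collider whose parents $v,w$ are copies gives $(y_v-y_w)^2\le10.1\,\varepsilon$. The star on the five copies with index $j$ then gives $y_{j1}^2\le1.02$. This holds for every $j$, so each $y_{j1}^2\ge0.92$. As the cycle is odd, there are nodes $v=j1$ and $w=(j+1)1$ for which $y_v$ and $y_w$ have the same sign. They satisfy $E(\xi_v+\xi_w)^2=0.8+1.2\,\varepsilon\le0.92$. The collider with parents $v,w$ and two of the other children of $m^*$ has $g_m\ge4+1.84$, a contradiction.

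Up to a common constant, $B_m=-\frac12\sum_{i,j}\log P(\xi_{\mathrm{Pa}(i)}=j)$. This is nonnegative for every $m$, equals $5\log2$ for $m^*$, and is at least $\log(4/\varepsilon)$ for a collider whose parents are copies. We conclude that for every $z$ some $m$ satisfies

$$B_m+\tfrac12g_m\ \ge\ B_{m^*}+\tfrac12g_{m^*}+1.$$

If $g_{m^*}\ge1000$, this follows from the claim, since $5>5\log2+1$. If $g_{m^*}<1000$, a collider whose parents are copies will do, provided $\log(4/\varepsilon)>501+5\log2$. By (4), almost surely $m^*$ is not selected for any large $n$. ■
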